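# What efficient collaborative learning must disclose about site-level shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

The ECO-ATE algorithm of Li and Duan efficiently estimates a target average treatment effect using sources whose outcome distributions differ from the target's by parametric weights. It shares no patient records, but it announces each site's estimated shift. We determine how much of this disclosure is necessary. We consider a fixed number of sites of comparable size, with smooth positive densities and smooth identifiable weights, where sources communicate only with the target. Suppose that changes of size $o(\delta_T)$ in a source's shift are statistically undetectable to the target, and changes of size $o(\delta_S)$ are undetectable to that source. Away from boundary rates and under a constant-rank condition, we find the exact local minimax variance over protocols with any number of rounds and messages of any length. For exponential tilts, one message per source comes arbitrarily close to the efficiency bound while no site can estimate a shift consistently. Every other weight family is curved somewhere. At generic distributions with a curved weight, the bound can be approached if $\delta_T\delta_S\ll n^{-1/2}$ and cannot if $\delta_T\delta_S\gg n^{-1/2}$. For logistic selection on a continuous outcome, taking $\delta_T=\delta_S=1$ removes the entire gain from fusion.

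## 1 Introduction

Research networks often estimate a treatment effect by combining evidence from several health systems. These systems rarely follow a common distribution, and they face limits on what they may tell one another.

Efficiency theory for heterogeneous sources is well developed. It covers shared conditional distributions (Li and Luedtke, 2023; Graham et al., 2024), shared finite-dimensional functionals (Hu et al., 2022) and shared conditional functionals (Xu et al., 2026). Li et al. (2025) treat weakly aligned sources, whose conditional outcome law is the target's law reweighted by a known function of an unknown shift parameter $\beta_s$. None of these bounds restricts what the sites learn about each other.

Li and Duan (2024) proposed ECO-ATE to attain the weak alignment bound from summary statistics. Its target site estimates every $\beta_s$ and broadcasts the estimates, and the authors argue that efficiency depends on this shared knowledge. Yet institutions have privacy interests of their own (Wu et al., 2012). Attribute privacy (Zhang et al., 2022) and summary statistic privacy (Lin et al., 2023) formalize the protection of a population parameter when one data holder makes a release. A shift is a different kind of secret. It compares two sites, and neither knows it before they communicate.

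Consider, for example, a study of heart failure among patients with diabetes. The shift then describes the adjusted odds of heart failure at one hospital relative to another. Both hospitals may want a better estimate of a drug's effect without taking part in a comparison of their performance.

In this work, we compute the exact cost of keeping that comparison confidential. Confidentiality forces a protocol to behave as if each log weight were unrestricted along its first $J$ derivatives in $\beta_s$, where $J$ depends on the precision allowed to each side. We give a protocol with at most three messages per link that approaches the resulting bound. For exponential tilts the higher derivatives add nothing, and the broadcast can be removed altogether. For curved weights, no amount of interaction avoids the loss.

Two ingredients of the lower bound come from communication complexity. Chaining indistinguishable inputs is the method behind impossibility results for private two-party computation (Kushilevitz, 1992), and Lemma 1 adapts the Pythagorean lemma of Bar-Yossef et al. (2004). Our contribution is to build chains that generate the derivatives of the log weight at the $n^{-1/2}$ scale, and to show that these are the only obstruction. The last step of our algorithm is a standard regression adjustment, of the kind used by Hu et al. (2022).

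## 2 Problem Setup

Write $Z=(U,Y)$, where $U=(X,A)\in[0,1]^d\times\{0,1\}$ holds the covariates and treatment, and $d\ge1$. The outcome space $\mathcal Y$ is either $[0,1]$ or a finite subset of it with at least two points. Densities and integrals are taken with respect to uniform probability measures. Let $L^2_u$ denote the square-integrable functions of $u$, and let $L^2_c=\{g\in L^2:\int g(u,y)\,dy=0\}$ be its orthogonal complement. Let $C^\alpha$ be the Hölder space in the continuous coordinates, with $\alpha>(d+1)/2$ and a norm that dominates the supremum norm.

Site $0$ is the target and sites $s\in[k]=\{1,\dots,k\}$ are sources, with $k$ fixed. The sites hold independent samples of sizes $n_s$ from densities $p_s$, where $n=\sum_s n_s$ and $n_s/n\to\rho_s>0$. To *tilt* a density $p$ by $f$ is to replace it by
$$p^f(u,y)=p(u,y)\,e^{f(u,y)}\big/E_p[e^{f}\mid U=u].$$
Tilting preserves the law of $U$, and $(p^f)^{f'}=p^{f+f'}$.

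Source $s$ has a known, positive, infinitely differentiable weight $w_s(z;\beta)$, $\beta\in\mathbb R^{t_s}$. Put $\ell_s(\beta)=\log w_s-\int\log w_s\,dy$. The model $\mathcal P$ consists of all $P=(p_0,\dots,p_k)$ with $\max_s\|\log p_s\|_{C^\alpha}\le R$ and
$$p_s(y\mid u)=p_0^{\ell_s(\beta_s)}(y\mid u),\qquad \beta_s\in\mathcal B_s,\quad s\in[k],$$
where $\mathcal B_s$ is compact and convex. This is the model of Li and Duan (2024) with a smoothness restriction. We evaluate risk at a point $P^0$ where the norm bounds are strict and each $\beta_s^0$ is interior.

Define
$$\Xi_{s,J}(\beta)=\operatorname{span}\{\partial_\beta^{\,a}\ell_s(\beta):1\le|a|\le J\},\qquad \mathcal G_{s,J}(\beta)=\{g\in L^2_c:g\perp\Xi_{s,J}(\beta)\}.$$
We omit the argument when it is $\beta_s^0$. The first condition below is assumed throughout, and it implies the second for $J=1$.

**Condition 1** (Identifiability). On $\mathcal B_s$, each map $\ell_s$ is injective and has injective derivative.

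**Condition 2** (Constant rank at order $J$). For each $s$, $\dim\Xi_{s,J}(\beta)$ is constant on $\mathcal B_s$.

We call $w_s$ an *exponential tilt* if $\ell_s(\beta)=\ell_{s,0}+\eta_s(\beta)^\top\xi_s$ on $\mathcal B_s$ for a fixed function $\ell_{s,0}$ and $t_s$ fixed basis functions $\xi_s$. We call it *curved at* $\beta$ if $\Xi_{s,2}(\beta)\ne\Xi_{s,1}(\beta)$.

The estimand is $\phi(P)=E_0[\mu(1,X)-\mu(0,X)]$, where $\mu$ is the target outcome regression. With $\pi$ the target propensity score, the target-only influence function and variance are
$$D=\frac{2a-1}{\pi(a\mid x)}\{y-\mu(a,x)\}+\mu(1,x)-\mu(0,x)-\phi,\qquad V_{\rm tar}=E_0[D^2]/\rho_0 .$$
With all quantities evaluated at $P^0$, let
$$V_J=\min_{g_s\in\mathcal G_{s,J}}F(g_1,\dots,g_k),\qquad F(g_1,\dots,g_k)=\int\frac{(Dp_0-\sum_{s=1}^k g_s)^2}{\rho_0p_0}+\sum_{s=1}^k\int\frac{g_s^2}{\rho_sp_s}.\tag{1}$$
Appendix A shows that $V_J$ is the efficiency bound when each log weight may vary freely in $\Xi_{s,J}$. Thus $V_1$ is the bound of Li and Duan (2024), and $V_1\le V_2\le\dots\le V_{\rm tar}$.

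**Protocols.** Each source has a private link to the target, and each site has an independent random seed. For each $n$, a protocol fixes a finite schedule of messages. Each message is a measurable function of its sender's data, seed and previously received messages. The number and length of messages are unrestricted. Let $\Pi_s$ be the transcript of link $s$. A site's *view* consists of its data, its seed and the transcripts of its links. The estimator $\hat\phi$ is a function of the target's view, and its local risk is
$$\mathcal R=\sup_{K>0}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P_{n,K}}E_P\min\{n(\hat\phi-\phi(P))^2,K\},$$
where $\mathcal P_{n,K}=\{P\in\mathcal P:\max_s\|\log p_s-\log p_s^0\|_\infty\le K/\sqrt n\}$.

**Confidentiality.** There are two ways to change $\beta_s$ to $b$ while fixing all other shifts and all laws of $U$:

- A *T-move* tilts source $s$ by $\ell_s(b)-\ell_s(\beta_s)$. The target cannot see it in its own data.
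- An *S-move* tilts every site except $s$ by $\ell_s(\beta_s)-\ell_s(b)$. Source $s$ cannot see it in its own data.

The length of either move is $|b-\beta_s|$.

**Definition 1.** Let $\delta_T,\delta_S\in[n^{-1/2},1]$ be sequences. A protocol is *$(\delta_T,\delta_S)$-confidential* if the following hold for every $s$ and every $\kappa_n\to0$, uniformly over moves between elements of $\mathcal P$.

1. T-moves of length at most $\kappa_n\delta_T$ change the law of the target's view by $o(1)$ in total variation.
2. S-moves of length at most $\kappa_n\delta_S$ change the law of the view of source $s$ by $o(1)$ in total variation.

We write $\delta_{\min}$ and $\delta_{\max}$ for the smaller and larger of the two resolutions. Definition 1 is a weak asymptotic form of metric privacy (Chatzikokolakis et al., 2013). Resolution $1$ means that a sufficiently small fixed change in $\beta_s$ stays hard to detect as $n\to\infty$. The site concerned then has no estimator of $\beta_s$ that is consistent throughout $\mathcal P$.

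## 3 Confidential federated learning algorithm

### 3.1 Overview

For $g$ with components in $L^2_c$, define the contrast $\theta_s(g)=\int g\log p_s$. Since $\log p_s-\log p_0-\ell_s(\beta_s)$ is a function of $u$,
$$\theta_s(g)-\theta_0(g)=\int g\,\ell_s(\beta_s).\tag{2}$$
Covariate density ratios and normalizing functions cancel in (2).

If $g\in\mathcal G_{s,J}(\beta^*)$, the right side of (2) is constant to order $J$ near $\beta_s=\beta^*$. A source can then report $\theta_s(g)$ accurately while revealing little about $\beta_s$. The two sites on a link therefore first agree on a rough expansion point $\beta^*$. The source then reports $m$ such contrasts, which the target uses as control variates.

### 3.2 Each site estimates its own contrasts

Site $s$ uses $\lfloor n_s/\log n\rfloor$ records to build a piecewise polynomial density estimator $\hat p_s$, clipped to $[e^{-R},e^R]$. The usual bias–variance bound gives, uniformly over $\mathcal P$,
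$$E\|\hat p_s-p_s\|_2^2=O\{(n/\log n)^{-2\alpha/(2\alpha+d+1)}\}=o(n^{-1/2}).\tag{3}$$
Let $\mathbb P_{n,s}$ average over the remaining records, and put
$$\hat\theta_s(g)=\int g\log\hat p_s+\mathbb P_{n,s}\frac{g}{\hat p_s},\qquad \hat\Sigma_s(g)=\frac n{n_s}\int\frac{gg^\top}{\hat p_s}.$$
The target also computes the augmented inverse probability weighted estimator $\hat\phi_0$ on its remaining records, with $\hat\mu$ and $\hat\pi$ obtained from $\hat p_0$.

### 3.3 Sites agree on an expansion point and fuse contrasts

Fix bounded functions $e_1,e_2,\dots$ in $L^2_c$ with dense span. Appendix B constructs a finite vector $\gamma_s$ of these functions and a Lipschitz map $\Psi_s$ into $\mathcal B_s$ such that $\Psi_s\{\int\gamma_s\ell_s(\beta)\}=\beta$ for all $\beta\in\mathcal B_s$. Set
$$\omega_n=(\sqrt n\,\delta_{\min}\delta_{\max}^J)^{-1/(2J+2)},\qquad \sigma_{\min}=\omega_n\delta_{\min},\qquad\sigma_{\max}=\omega_n\delta_{\max}.$$
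On each link, the *decoder* is the target if $\delta_T\le\delta_S$ and the source otherwise. The other site is the *sender*. All noise is drawn afresh on each link.

**Algorithm 1.**

1. **Agree on an expansion point, on each link $s$.** Here $N_1,N_2$ are standard normal vectors.
   - The sender transmits $M_1=\hat\theta_{\rm sender}(\gamma_s)+\sigma_{\min}N_1$.
   - The decoder computes $\tilde\beta=\Psi_s\{\hat\theta_s(\gamma_s)-\hat\theta_0(\gamma_s)\}$, with $M_1$ in place of the sender's term. It replies with $M_2=\tilde\beta+\sigma_{\max}N_2$.
   - Both sites take $\beta^*$ to be the point of $\mathcal B_s$ nearest to $M_2$.
2. **Report contrasts, on each link $s$.** Let $g_s$ be the vector of $L^2$ projections of $e_1,\dots,e_m$ onto $\mathcal G_{s,J}(\beta^*)$, and let $r(b)=\int g_s\ell_s(b)$.
   - The source draws $H_s$ uniformly from the symmetric matrices with $I/m\preceq H_s\preceq2I/m$, and then draws $N_3\sim N(0,H_s)$.
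   - It sends $\hat\theta_s(g_s)+n^{-1/2}N_3$ and $\bar\Sigma_s=\hat\Sigma_s(g_s)+H_s$.
   - The decoder subtracts $r(\tilde\beta)$ from the first component. If the decoder is the source, it does so before transmission. Call the result $T_s$.
3. **Fuse.** The target stacks $g=(g_s)_s$ and $T=(T_s)_s$ and computes
$$\hat c=\frac n{n_0}\int\frac{(2a-1)y}{\hat\pi(a\mid x)}\,g,\qquad \hat\Omega=\hat\Sigma_0(g)+\operatorname{diag}(\bar\Sigma_1,\dots,\bar\Sigma_k),$$
$$\hat\phi=\hat\phi_0-\hat c^\top\hat\Omega^{-1}\{\hat\theta_0(g)-T\}.$$

For exponential tilts, $g_s$ does not depend on $\beta^*$ and $r$ is a known constant. Step 1 is then omitted, so each source sends one message and receives none. Whatever the weights, no source receives anything that depends on another source's data.

## 4 Theoretical guarantees

All results are stated in the setting of Section 2. The first applies to every protocol.

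**Theorem 1.** *Let $J\ge1$ be an integer, and suppose that $J=1$ or $\sqrt n\,\delta_{\min}\delta_{\max}^{J-1}\to\infty$. Then every $(\delta_T,\delta_S)$-confidential protocol has $\mathcal R\ge V_J$.*

Write $\mathcal R_m$ for the local risk of Algorithm 1, which uses no knowledge of $P^0$.

**Theorem 2.**

*(a) Suppose Condition 2 holds at order $J$ and $\sqrt n\,\delta_{\min}\delta_{\max}^{J}\to0$. Then Algorithm 1 is $(\delta_T,\delta_S)$-confidential for every $m$, and $\limsup_{m\to\infty}\mathcal R_m\le V_J$.*

*(b) Suppose every weight is an exponential tilt. Then Algorithm 1 without Step 1 is $(1,1)$-confidential for every $m$, and $\mathcal R_m\to V_1$.*

Under Condition 2 at order $J$, the two theorems give
$$\inf_{\text{confidential protocols}}\mathcal R=V_J\qquad\text{whenever}\qquad\delta_{\min}\delta_{\max}^{J}\ll n^{-1/2}\ll\delta_{\min}\delta_{\max}^{J-1}.$$
For example, if $\delta_T=\delta_S=n^{-a}$, the optimal variance is $V_1$ for $1/4<a\le1/2$. It is $V_J$ for $1/(2J+2)<a<1/(2J)$.

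To see why derivatives appear, move $\beta_s$ around a closed loop of T-moves and S-moves. Each move is invisible to one end of link $s$, so the law of $\Pi_s$ barely changes. When the loop closes, however, all sites have been tilted by a finite difference of $\ell_s$. The link therefore carries no information about the source in that direction. A difference of order $j$ can have any size $o(\delta_{\min}\delta_{\max}^{j-1})$, and it matters once it reaches $n^{-1/2}$.

The next result shows that exponential tilts are the only weights that always escape this loss.

**Theorem 3.**

*(a) If $w_s$ is not an exponential tilt, it is curved on a nonempty open subset of $\mathcal B_s$.*

*(b) Fix $\beta^0$, and suppose $\Xi_{s,J+1}\ne\Xi_{s,J}$ for some $s$. Then $V_J<V_{J+1}$ on an open dense set of target densities, source densities of $U$ and proportions $\rho$, where log densities carry the $C^\alpha$ topology.*

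**Corollary 1.** *If $\sqrt n\,\delta_T\delta_S\to0$, confidential protocols come arbitrarily close to the efficiency bound $V_1$. If $\sqrt n\,\delta_T\delta_S\to\infty$, they all have risk at least $V_2$. When some weight is curved at $\beta_s^0$, $V_2>V_1$ generically in the sense of Theorem 3(b).*

The corollary combines Theorem 2(a) at $J=1$, Theorem 1 at $J=2$ and Theorem 3(b). It has a simple reading in terms of Fisher information. Suppose the two views form smooth families along the moves, with information about $\beta_s$ at most $I_T,I_S\in[1,n]$. A move then changes the corresponding view by at most $\sqrt I\,|b-\beta_s|/2$ in total variation. Hence beating $V_2$ is impossible when $I_TI_S=o(n)$.

**Remark 1** (Scope). Confidentiality here is statistical, and the sites follow the protocol without colluding. Theorem 1 does not cover computationally secure protocols or a trusted third party. Theorem 2 keeps $\hat\phi$ at the target, since publishing it would be a further disclosure. It also assumes smooth joint densities, whereas Li and Duan (2024) assume rates for regression-type nuisances. We do not treat the boundary rates $\delta_{\min}\delta_{\max}^J\asymp n^{-1/2}$.

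## 5 Illustration

**A binary outcome.** Let $w_s=\exp(\beta y+\beta^2ay)$ and $\beta_s^0=0$, and let all $k+1$ sites have equal sizes and uniform densities. Then $D=2(2a-1)(y-1/2)$. This function is orthogonal to $\Xi_{s,1}=\operatorname{span}\{y-1/2\}$, so the unconstrained minimizer $g_s=\rho_sD$ in (1) is feasible and $V_1=1$. Since $D\in\Xi_{s,2}$, we have $V_2=V_{\rm tar}=k+1$. As $\delta_T\delta_S$ crosses $n^{-1/2}$, the optimal variance jumps from that of complete pooling to that of the target alone.

**Logistic selection.** This weight arises when a source enrolls patients with a probability that depends on their outcome.

**Proposition 1.** *Let $\mathcal Y=[0,1]$ and $w_s=\operatorname{expit}\{\beta^\top(1,x,a,y)\}$ for every $s$, with the coefficient of $y$ nonzero throughout $\mathcal B_s$. Then Conditions 1 and 2 hold at every order, and the weights are curved everywhere on $\mathcal B_s$. At every $P^0$, we have $V_J<V_{\rm tar}$ for all $J$, and $V_J\to V_{\rm tar}$.*

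Some gain is therefore available when $\delta_T=\delta_S=n^{-a}$, for any $a\in(0,1/2]$. If instead $\delta_{\max}=1$ and $\sqrt n\,\delta_{\min}\to\infty$, Theorem 1 applies for every $J$, and there is no gain. In particular, consider a protocol in which the sources receive no messages. If it improves on $V_{\rm tar}$, it cannot hide the shifts from the target at any resolution $\delta_T\gg n^{-1/2}$.

**Exponential tilts.** In Theorem 2(b), the target's view may still depend on large changes in $\beta_s$, for example through $\bar\Sigma_s$. Some dependence of this kind is unavoidable.

**Proposition 2.** *Let every $w_s$ equal $\exp(\beta^\top\xi_s)$, with $y$ among the components of $\xi_s$. Suppose a protocol satisfies both parts of Definition 1 for moves of every length and for every radius $R$. Then $\mathcal R\ge V_{\rm tar}$.*

## Appendix

### A Proof of Theorem 1

We first identify $V_J$ as an efficiency bound. For $f\in C^\alpha$, functions $a_s\in C^\alpha$ of $u$, $\xi_s\in\Xi_{s,J}$ and $\xi_0=0$, put
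$$h_s=f+\xi_s-E_s[f+\xi_s\mid u]+a_s-E_sa_s,\qquad s=0,\dots,k.\tag{4}$$
These tuples form a linear subspace $\mathcal T_J$ of $\prod_sL^2_0(p_s^0)$, which carries the norm $\|h\|^2=\sum_s\rho_sE_sh_s^2$.

Write a general element of the product space as $(g_s/(\rho_sp_s^0))_{s=0}^k$. Its inner product with $h$ is $\sum_s\int g_sh_s$. Varying $a_s$, $f$ and $\xi_s$ in turn shows that it is orthogonal to $\mathcal T_J$ exactly when $g_0=-\sum_{s\ge1}g_s$ and $g_s\in\mathcal G_{s,J}$ for $s\ge1$. Hence (1) is the squared distance from $(D/\rho_0,0,\dots,0)$ to $\mathcal T_J^\perp$. Equivalently,
$$V_J=\sup_{0\ne h\in\mathcal T_J}\frac{(E_0[Dh_0])^2}{\|h\|^2}.\tag{5}$$

Say that two sequences of laws *merge* if their total variation distance tends to zero. A protocol can be run on any tuple of densities, whether or not the tuple lies in $\mathcal P$.

**Lemma 1.** *Let $P_n,P_n^{(1)},\dots,P_n^{(k)}$ be tuples of positive densities. Suppose that, for each $s$, the laws of $\Pi_s$ under $P_n$ and $P_n^{(s)}$ merge. Let $P_n^*$ take its target density from $P_n$ and its $s$th source density from $P_n^{(s)}$. Then the laws of the target's view under $P_n$ and $P_n^*$ merge.*

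*Proof.* Work under $P_n$. Let $O_s$ be the data and seed of site $s$, and let $O_{-s}$ collect those of the other sites.

Variables that are independent given a $\sigma$-field $\mathcal F$ remain so after further conditioning on a function of $\mathcal F$ and just one of them. Each message on link $s$ is a function of the earlier messages on that link and either $O_s$ or $O_{-s}$. By induction, $O_s$ and $O_{-s}$ are independent given $\Pi_s$. Likewise, $O_0,\dots,O_k$ are independent given all transcripts.

Let $\Lambda_s$ and $\Lambda_{-s}$ be the likelihood ratios of $O_s$ and $O_{-s}$ under $P_n^{(s)}$. Put
$$B_s=E[\Lambda_s\mid\Pi_s],\qquad C_s=E[\Lambda_{-s}\mid\Pi_s].$$
The likelihood ratio of $\Pi_s$ is $B_sC_s$, so the hypothesis gives $E\sqrt{B_sC_s}\to1$. By $2\sqrt{C_s}\le1+C_s$ and the Cauchy–Schwarz inequality,
$$2E\sqrt{B_sC_s}\le E\sqrt{B_s}+\{E[C_s]\,E[B_sC_s]\}^{1/2}=E\sqrt{B_s}+1.$$
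Thus $E(\sqrt{B_s}-1)^2=2-2E\sqrt{B_s}\to0$.

The target's view contains $\Pi_s$ and is a function of $(O_{-s},\Pi_s)$. So the conditional mean of $\Lambda_s$ given that view is $B_s$. Also, $O_1,\dots,O_k$ are independent given that view. Its likelihood ratio under $P_n^*$ is therefore $\prod_sB_s$, which tends to one in probability. The total variation distance equals $E(1-\prod_sB_s)_+$ and tends to zero. ∎

**Lemma 2.** *Suppose the protocol is $(\delta_T,\delta_S)$-confidential and $\sqrt n\,\delta_{\min}\delta_{\max}^{J-1}\to\infty$. Let $P_n\in\mathcal P$ have shifts $\beta^0$ and log densities converging in $C^\alpha$ to those of $P^0$. For each $s$ and $\xi\in\Xi_{s,J}$, there are $f_n$ with $\|\sqrt nf_n-\xi\|_\infty\to0$ such that tilting all sites by $f_n$ changes the law of $\Pi_s$ by $o(1)$ in total variation.*

*Proof.* Let the state $(f,b)$ denote the tuple obtained from $P_n$ by tilting source $s$ by $f+\ell_s(b)-\ell_s(\beta_s^0)$ and all other sites by $f$. The moves from $b$ to $b'$ act as
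$$\text{T}:\ (f,b)\mapsto(f,b'),\qquad\text{S}:\ (f,b)\mapsto(f-\ell_s(b')+\ell_s(b),\,b').$$
Write $\Delta_v\ell_s(b)=\ell_s(b+v)-\ell_s(b)$, and consider the triangle
$$\beta_s^0\to b\to b+v\to\beta_s^0.$$
With move types (S, T, S) it adds $\Delta_v\ell_s(b)$ to $f$. With types (T, S, T) it subtracts the same amount. Reversing the triangle reverses the sign. We choose the types so that the middle move has the smaller resolution, and either sign remains available.

It suffices to treat $\xi=c\,\partial_{i_1}\cdots\partial_{i_j}\ell_s(\beta_s^0)$ with $1\le j\le J$, because loops can be concatenated. Put
$$\kappa_n=(\sqrt n\,\delta_{\min}\delta_{\max}^{j-1})^{-1/j},$$
which tends to zero since $\delta_{\max}\le1$. Let $v_1$ be $c\kappa_n\delta_{\min}$ times the $i_1$th coordinate vector. For $2\le q\le j$, let $v_q$ be $\kappa_n\delta_{\max}$ times the $i_q$th coordinate vector. Taylor's theorem gives
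$$f_n:=\Delta_{v_1}\cdots\Delta_{v_j}\ell_s(\beta_s^0)=n^{-1/2}\{\xi+o(1)\}.$$
Moreover,
$$f_n=\sum_{Q\subseteq\{2,\dots,j\}}(-1)^{j-1-|Q|}\,\Delta_{v_1}\ell_s\Big(\beta_s^0+\sum_{q\in Q}v_q\Big).$$
So $2^{j-1}$ triangles lead from $(0,\beta_s^0)$ to $(f_n,\beta_s^0)$. Their middle moves have length $O(\kappa_n\delta_{\min})$, and their other moves have length $O(\kappa_n\delta_{\max})$.

At every intermediate state, $b\to\beta_s^0$ and $f\to0$ in $C^\alpha$. The map $(\log p,f)\mapsto\log p^f$ is continuous in $C^\alpha$, so all these states eventually lie in $\mathcal P$. The transcript $\Pi_s$ belongs to the views at both ends of the link. By Definition 1, each move changes its law by $o(1)$, and the number of moves is fixed. ∎

*Proof of Theorem 1.* Suppose first that the rate condition holds. Fix a nonzero $h$ as in (4). For $\tau\in\mathbb R$, form $P_{n,\tau}$ from $P^0$ as follows. Tilt every site by $\tau f/\sqrt n$. Then multiply the density of $U$ at site $s$ by $e^{\tau a_s/\sqrt n}$ and renormalize. This tuple has shifts $\beta^0$ and eventually lies in $\mathcal P_{n,K}$ for some $K$.

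Form $P'_{n,\tau}$ by further tilting each source $s$ by $\tau\xi_s/\sqrt n$. This tuple need not lie in $\mathcal P$, but it has the same value of $\phi$.

Apply Lemma 2 to $P_{n,\tau}$ and $\tau\xi_s$ on each link, and then apply Lemma 1. The law of the target's view changes by $o(1)$ when each source is tilted by a certain function $\tau\xi_s/\sqrt n+o(n^{-1/2})$. The remainder changes each site density by $o(n^{-1})$ in squared Hellinger distance, so it can be dropped. Hence the laws of the target's view under $P_{n,\tau}$ and $P'_{n,\tau}$ merge.

The family $(P'_{n,\tau})_\tau$ is locally asymptotically normal with information $\|h\|^2$, and
$$\sqrt n\{\phi(P'_{n,\tau})-\phi(P^0)\}\to\tau E_0[Dh_0].$$
Let $L_K(t)=\min(t^2,K)$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) gives
$$\sup_{I\text{ finite}}\liminf_n\max_{\tau\in I}E_{P'_{n,\tau}}L_K\{\sqrt n(\hat\phi-\phi(P'_{n,\tau}))\}\ge EL_K(G),\qquad G\sim N\Big(0,\frac{(E_0[Dh_0])^2}{\|h\|^2}\Big).$$
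The loss is bounded and $\hat\phi$ is a function of the target's view. We may therefore replace $P'_{n,\tau}$ by $P_{n,\tau}$, after which the left side is at most $\mathcal R$. Letting $K\to\infty$ and using (5) proves the claim.

For $J=1$ no rate condition is needed. Varying $\beta_s$ produces the score $\xi_s$ inside $\mathcal P$, and the minimax theorem applies directly. ∎

### B Proof of Theorem 2

**Construction of $\gamma_s$ and $\Psi_s$.** Consider the compact set of triples $(b,b',v)$ with $b,b'\in\mathcal B_s$, $|v|=1$ and $b-b'=|b-b'|v$. On this set, the function
$$\chi=\int_0^1v^\top\nabla\ell_s\{b'+t(b-b')\}\,dt\in L^2_c$$
varies continuously and is nonzero by Condition 1. Finitely many of the open sets $\{\int e_i\chi\ne0\}$ cover the set. Let $\gamma_s$ collect the corresponding $e_i$. Then
$$\Big|\int\gamma_s\{\ell_s(b)-\ell_s(b')\}\Big|\ge c_0|b-b'|$$
for some $c_0>0$. The inverse of $b\mapsto\int\gamma_s\ell_s(b)$ is thus Lipschitz. Extend it to a Lipschitz map on the whole Euclidean space and project onto $\mathcal B_s$ to obtain $\Psi_s$.

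**Expansions.** For bounded nonrandom $g$ with components in $L^2_c$,
$$\hat\theta_s(g)-\theta_s(g)=(\mathbb P_{n,s}-E_s)\frac g{\hat p_s}+\int g\Big(\log\frac{\hat p_s}{p_s}+\frac{p_s}{\hat p_s}-1\Big).$$
The last integral is $O(\|\hat p_s-p_s\|_2^2)$. By (3) and sample splitting,
$$\hat\theta_s(g)-\theta_s(g)=\mathbb P_{n,s}\frac g{p_s}+o_p(n^{-1/2}),\qquad\hat\Sigma_s(g)=\Sigma_s(g)+o_p(1),\tag{6}$$
where $\Sigma_s(g)=\int gg^\top/(\rho_sp_s)$. These expansions hold along all sequences in $\mathcal P$ and all uniformly bounded nonrandom sequences $g$. Similarly, the usual product bound on the remainder gives $\hat\phi_0-\phi=\mathbb P_{n,0}D+o_p(n^{-1/2})$.

Under Condition 2, a basis of $\Xi_{s,J}(\beta)$ chosen among the derivatives remains a basis nearby. Hence $g_s$ is continuous in $\beta^*$ in the supremum norm, and is uniformly bounded. The derivatives of $r$ of orders $1,\dots,J$ vanish at $\beta^*$, so
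$$|r(b)-r(b')|\lesssim|b-b'|\max(|b-\beta^*|,|b'-\beta^*|)^J,\qquad b,b'\in\mathcal B_s.\tag{7}$$
In part (a), the definition of $\omega_n$ gives
$$\omega_n\to\infty,\qquad\sqrt n\,\sigma_{\min}\to\infty,\qquad\sqrt n\,\sigma_{\min}\sigma_{\max}^J\to0,\qquad\sigma_{\max}\to0.\tag{8}$$

**An idealized version.** Each site can recover its noise from its data and transcripts. It is therefore enough to study the joint law of data and messages.

In the conditional means of $M_1$ and $M_2$ only, replace $\hat\theta_0(\gamma_s)$ and $\hat\theta_s(\gamma_s)$ by their true values. Given the data and earlier messages, each replacement shifts a Gaussian mean by $O_p(n^{-1/2})=o_p(\sigma_{\min})$. The joint law thus changes by $o(1)$ in total variation, uniformly over $\mathcal P$. We work in this version from now on. In it, $(M_1,M_2)$ is independent of all data. The link transcripts are independent of one another and of the target's data.

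Call $(M_1,M_2)$ *good* if
$$|M_1-\theta_{\rm sender}(\gamma_s)|\le C\sigma_{\min},\qquad|M_2-\beta_s|\le C\sigma_{\max}.$$
By (2) and the Lipschitz property of $\Psi_s$, the probability of this event tends to one as $C\to\infty$, uniformly in $n$ and $P$. Given good messages, $\tilde\beta-\beta_s=O_p(\sigma_{\min})$ and $\beta^*-\beta_s=O(\sigma_{\max})$. Then (7) and (8) yield
$$r(\tilde\beta)-r(\beta_s)=o_p(n^{-1/2}).\tag{9}$$

**Confidentiality.** A T-move of length $o(\delta_T)$ changes $\theta_s(\gamma_s)$ by $o(\delta_T)$ and fixes $\theta_0(\gamma_s)$. In Step 1, this affects only the conditional mean of the message sent to the target, whose noise level is $\omega_n\delta_T$. So the law of $(M_1,M_2)$ changes by $o(1)$. The same argument applies to S-moves with the roles exchanged. The source receives nothing after Step 1, which proves part 2 of Definition 1.

For part 1, it remains to treat the Step 2 message. Take any sequence of T-moves from $P$ to $P'$ of length $o(\delta_T)$. Condition on any sequence of messages that are good under $P$. Define, from $P$,
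$$z_n=\begin{cases}\theta_0(g_s)+r(\beta_s),&\text{if the target decodes},\\ \theta_0(g_s),&\text{if the source decodes}.\end{cases}$$
Under both $P$ and $P'$, the transmitted pair has the form
$$\big(z_n+n^{-1/2}(W_n+N_3),\ \hat\Sigma_s(g_s)+H_s\big),\qquad W_n=\sqrt n\{\hat\theta_s(g_s)-\theta_s(g_s)\}+o_p(1),$$
where $\theta_s$ refers to the law in force. If the target decodes, this follows from (2), (7) and (8), because the move has length $o(\sigma_{\min})$. If the source decodes, the messages are also good under $P'$ with constant $C+1$, and it follows from (2) and (9).

The two source densities differ by $o(1)$ uniformly. Every subsequence therefore has a further subsequence along which $\Sigma_s(g_s)$ has the same limit $\Sigma$ under both laws. By (6) and the central limit theorem, $(W_n,\hat\Sigma_s(g_s))$ converges weakly to $(N(0,\Sigma),\Sigma)$ under both.

The independent noise $(N_3,H_s)$ has a fixed Lebesgue density on the product of $\mathbb R^m$ and the symmetric matrices. Adding it turns weak convergence into total variation convergence, by Skorokhod's representation and the continuity of translation in $L^1$. The conditional laws therefore merge, uniformly over good messages. Letting $C\to\infty$ proves part 1, since the other links are unaffected.

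**Risk.** Take any sequence in $\mathcal P_{n,K}$. Condition 1 gives $\beta_s\to\beta_s^0$. So $g_s$ converges in probability, in the supremum norm, to its value $g_s^0$ at $\beta_s^0$. Conditioning on Step 1 and using (2), (6) and (9),
$$\hat\theta_0(g_s)-T_s=\mathbb P_{n,0}\frac{g_s}{p_0}-\mathbb P_{n,s}\frac{g_s}{p_s}-n^{-1/2}N_3+o_p(n^{-1/2}).$$
Given $H_1,\dots,H_k$, we have $\hat c\to c=\int Dg^0/\rho_0$ in probability, and
$$\hat\Omega\to\Omega=\Sigma_0(g^0)+\operatorname{diag}\{\Sigma_s(g_s^0)+H_s\}\succeq I/m.$$
Hence $\sqrt n(\hat\phi-\phi)$ is conditionally asymptotically normal with mean zero and variance
$$V_{\rm tar}-c^\top\Omega^{-1}c=\min_{v_1,\dots,v_k\in\mathbb R^m}\Big\{F(v_1^\top g_1^0,\dots,v_k^\top g_k^0)+\sum_sv_s^\top H_sv_s\Big\}.$$
The loss is bounded, so for every $(v_s)$,
$$\mathcal R_m\le F(v_1^\top g_1^0,\dots,v_k^\top g_k^0)+\frac2m\sum_s|v_s|^2 .$$
The projections of the $e_i$ have dense span in $\mathcal G_{s,J}$. Choose finite coefficient vectors that nearly attain (1), pad them with zeros, and let $m\to\infty$. This proves (a).

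For (b), the sources receive nothing, and $g_s$ and $r$ are fixed. The Step 2 argument applies to all T-moves of length $o(1)$, and the risk calculation is unchanged. Theorem 1 supplies $\mathcal R_m\ge V_1$. ∎

### C Proof of Theorem 3

**(a)** Being curved is an open condition, because $\dim\Xi_{s,1}(\beta)=t_s$ everywhere. Suppose that $w_s$ is nowhere curved. Along any segment in $\mathcal B_s$ starting at $\beta_s^0$, the derivative of $\nabla\ell_s$ is then a continuous matrix times $\nabla\ell_s$. The component of $\nabla\ell_s$ orthogonal to $\Xi_{s,1}(\beta_s^0)$ solves the same linear differential equation and starts at zero. It therefore vanishes. Hence $\ell_s(\beta)-\ell_s(\beta_s^0)\in\Xi_{s,1}(\beta_s^0)$ on $\mathcal B_s$, and $w_s$ is an exponential tilt.

**(b)** Parametrize by the unnormalized logarithms of the target density, the source densities of $U$ and the proportions. Formula (1) defines $V_J$ on this entire Banach space, regardless of $R$. It minimizes a coercive quadratic over a fixed Hilbert space. The coefficients are continuous in the supremum norm and real analytic along lines. So $V_{J+1}-V_J$ is continuous and real analytic along lines, and it suffices to find one point where it is positive.

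Take $\rho_s=\varepsilon$ for all sources and substitute $g_s=\varepsilon p_sh_s$ in (1). This gives
$$V_J=V_{\rm tar}-\varepsilon\sum_s\operatorname{dist}^2_{L^2(p_s)}(D,\ \Xi_{s,J}+L^2_u)+O(\varepsilon^2).$$
Choose $s$ and $\xi\in\Xi_{s,J+1}\setminus\Xi_{s,J}$. Let $\zeta\ne0$ be the $L^2(p_s)$ residual of $\xi$ on $\Xi_{s,J}+L^2_u$. It is enough to make
$$E_s[D\zeta]=E_s\Big[\frac{2A-1}{\pi(A\mid X)}\operatorname{Cov}_s(\zeta,Y\mid U)\Big]$$
nonzero. The density $p_s$ and the target propensity score can be chosen independently of each other.

With $\pi_1=\pi(1\mid\cdot)$, the expression has the form $\int\{c_1/\pi_1-c_0/(1-\pi_1)\}\,dx$. If it vanishes for every $\pi_1$, differentiation gives $c_1/\pi_1^2+c_0/(1-\pi_1)^2=0$ for every $\pi_1$. This forces $c_0=c_1=0$. So it remains to find $p_s$ with $\operatorname{Cov}_s(\zeta,Y\mid U)\not\equiv0$.

Suppose there is none. Fix $p_s$ and put $f=\zeta\,(y-E_s[Y\mid u])$, which then has conditional mean zero. Tilt $p_s$ by $t\chi(u)f$ for a smooth $\chi$. Let $\xi_J$ be a basis of $\Xi_{s,J}$, and let $b_t$ be its coefficient in the regression of $\xi$ under the tilted law. Differentiating the vanishing conditional covariance at $t=0$ gives
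$$\chi(u)\,E_s[f^2\mid u]=\dot b_0^\top\operatorname{Cov}_s(\xi_J,Y\mid u).$$
As $\chi$ varies, the right side stays in a fixed finite-dimensional space. Since $d\ge1$, the continuous function $E_s[f^2\mid u]$ must vanish. Then $\zeta(u,\cdot)$ vanishes except possibly at one value of $y$. Its conditional mean is zero, so $\zeta=0$, a contradiction. ∎

### D Proofs for Section 5

*Proof of Proposition 1.* Write $\tilde z=(1,x,a,y)$ and $\psi=\log\operatorname{expit}$. Then $\psi'(t)=\operatorname{expit}(-t)$, and $\psi^{(j)}$ is a polynomial of exact degree $j$ in $\psi'$. The $j$th-order derivatives of $\log w_s$ span $\mathcal Q_j\,\psi^{(j)}(\beta^\top\tilde z)$, where $\mathcal Q_j$ is the space of polynomial functions of $z$ of degree at most $j$.

For fixed $u$, the function $y\mapsto\psi'(\beta^\top\tilde z)$ is transcendental over the polynomials in $y$. Thus a sum $\sum_{j=1}^Jq_j\psi^{(j)}(\beta^\top\tilde z)$ with $q_j\in\mathcal Q_j$ is polynomial in $y$ for every $u$ only if all $q_j$ vanish. It follows that
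$$\dim\Xi_{s,J}(\beta)=\sum_{j=1}^J\dim\mathcal Q_j.$$
This proves Condition 2, curvature, and injectivity of the derivative. It also shows that $D\notin\Xi_{s,J}+L^2_u$, because $D$ is affine in $y$ with nonzero slope. So $\int Dg\ne0$ for some $g\in\mathcal G_{s,J}$, and a small multiple of $g$ in (1) gives $V_J<V_{\rm tar}$.

Suppose $\ell_s(\beta)=\ell_s(b)$. Differentiating in $y$ and continuing analytically gives
$$\beta_y\psi'(\beta^\top\tilde z)=b_y\psi'(b^\top\tilde z)\qquad\text{for all real }y.$$
Adding the limits at $\pm\infty$ gives $\beta_y=b_y$, and then $\beta=b$. This completes Condition 1.

Finally, let $g\in\bigcap_J\mathcal G_{s,J}$. The real analytic function $\beta\mapsto\int g\,\psi(\beta^\top\tilde z)$ is constant on $\mathbb R^{d+3}$. Differentiating in the intercept and replacing $\beta$ by $-\beta$ shows that $\int g\operatorname{expit}(\beta^\top\tilde z)=0$ for all $\beta$. A finite signed measure on a cube that annihilates all these functions is zero (Cybenko, 1989, Lemma 1), so $g=0$.

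The minimizers $g_s^{(J)}$ in (1) are bounded in $L^2$, and all their weak limit points lie in this intersection. They therefore converge weakly to zero, and
$$V_J\ge V_{\rm tar}-\frac2{\rho_0}\sum_s\int Dg_s^{(J)}\to V_{\rm tar}.\qquad∎$$

*Proof of Proposition 2.* Define $P_{n,\tau}$ as in Appendix A, with $f=D$, $a_0=E_0[D\mid u]$ and $a_s=0$ for $s\ge1$. Its target score is $D$.

Raise the coefficient of $y$ in $\beta_s$ by a small fixed $c>0$ with a T-move, and restore it with an S-move. This tilts all sites by $cy$. Repeat the pair of moves $L$ times. All intermediate tuples lie in the model for a sufficiently large radius, so the law of $\Pi_s$ changes by $o(1)$. By Lemma 1, tilting every source by $Lcy$ changes the law of the target's view by $o(1)$.

Apply the local asymptotic minimax theorem to the tilted family, and transfer the bound back to $P_{n,\tau}$ as in Appendix A. This gives
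$$\mathcal R\ge\frac{(E_0[D^2])^2}{\rho_0E_0[D^2]+\sum_{s\ge1}\rho_sE_s\big[\operatorname{Var}_{p_s^{Lcy}}(D\mid U)\big]}.$$
As $L\to\infty$, the tilted conditional laws concentrate at $\max\mathcal Y$. The conditional variances tend to zero boundedly, so the right side tends to $V_{\rm tar}$. ∎
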